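# Minimax estimation of smooth eigenvectors when eigenvalues coalesce

Claude

*Autonomous unpublished manuscript*

## Summary

We find the minimax rate, in the uniform norm, for estimating a fixed number of leading eigenvectors of the spectral density matrix of an $N$-dimensional Gaussian time series of length $T\geq N$. The eigenvectors have Hölder smoothness $s\geq 1$. The leading eigenvalues stay away from the rest of the spectrum, but may coalesce with each other at boundedly many points, with order of contact at most $d\in[1,s]$. The rate is
$$(N/T)^{s/(2s+1)}+T^{-s/(2s+2d+1)}.$$
For $s=2$ and transversal crossings this is $(N/T)^{2/5}+T^{-2/7}$, whereas the bound of Motta, Wu & Pourahmadi (2023) is a power of $(N+\log T)/T$ with exponent below $1/4$. We also find the minimax rate for Gaussian locally stationary factor models with the same eigenstructure. The estimator, whose tuning depends on the parameters of the class, averages the data in a moving frame that is refined over dyadic scales. It needs no smoothness of the eigenvalues. The lower bounds hold when the class allows at least two eigenvectors and two coalescing points, and its separation constant is small enough.

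*Some key words:* Eigenvalue crossing; Local stationarity; Minimax rate; Parallel transport; Spectral density matrix.

## 1. Introduction

The error in an estimated eigenvector is usually bounded by dividing the error in the matrix by an eigengap. For a matrix-valued function this gives nothing at a point where two eigenvalues coalesce, even if the eigenvectors pass smoothly through that point. We consider Hermitian $N\times N$ functions
$$A(x)=\sum_{j=1}^r\lambda_j(x)P_j(x)+R(x),\qquad P_j(x)=\Pi_j(x)\Pi_j(x)^*,\qquad x\in[0,1]. \tag{1}$$
The vectors $\Pi_j(x)$ are orthonormal, and $R(x)$ is positive semidefinite with $R(x)\Pi_j(x)=0$. The eigencurves $\lambda_1,\ldots,\lambda_r$ are the $r$ largest eigenvalues, numbered so that the $\Pi_j$ are smooth. Our two examples are the spectral density of a stationary series and the covariance of the common component in a locally stationary factor model.

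Dieci & Eirola (1999) proved that a $C^k$ Hermitian function has $C^{k-d}$ eigenvectors if its eigencurves have contact of order $d\leq k$. The statistical problem was studied by Motta et al. (2023), whose work is the closest to ours. They diagonalize a smoothed estimate of $A$, remove neighbourhoods of the coalescing points, match labels and signs across them, and interpolate. For $C^2$ eigenpairs and transversal crossings, their bound is the square root of the error in $A$. With derivative and separation constants fixed, their Theorem 1 gives the uniform rate
$$\{(N+\log T)/T\}^{\alpha/(2+4\alpha)} \tag{2}$$
for spectral densities, where $\alpha$ is the order of the bias of their lag-window estimator. The exponent is below $1/4$ for every $\alpha$. It equals $1/6$ at $\alpha=1$, the usual order for their Bartlett window.

Chen et al. (2024) proposed another way to locate coalescing regions, in a matrix factor model; their rates for the loadings hold up to a time-dependent transformation. In signal processing, Weiss et al. (2020) gave an algorithm for extracting analytic eigenvectors, and Khattak et al. (2022) explained why estimation error destroys crossings. Zhang (2026) studied the interpolation of transported eigenvectors in the absence of noise. We know of no earlier minimax rate for smooth eigenvectors at coalescing points.

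In this paper we prove matching upper and lower bounds for Gaussian data, for every smoothness $s\geq1$ and every order of contact $1\leq d\leq s$, under the conditions of § 3. The costs of dimension and of coalescence are added, and no logarithmic factor occurs. Several eigencurves may meet at one point, and the coalescing points need not be estimated.

Several ingredients are borrowed. Matching neighbouring eigenvectors and interpolating across a crossing come from Motta et al. (2023). The transport equation is due to Kato (1950), and iterated moving frames appear in Berry (1987). Combining a quadratic error with a shrinking smoothing scale is the idea of Moser (1961). The rotation in Lemma 3 is of the kind used by Schrieffer & Wolff (1966), and Reiss & Winkelmann (2023) exploited the second-order effect of rotating eigenspaces on averaged eigenvalues. Our polynomial fit is a variant of that of Rousseeuw (1984). The exponent $s/(2s+2d+1)$ occurs in scalar regression when the design density has a zero of order $2d$ (Gaïffas, 2005); here the squared eigengap plays the role of that density.

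We write $\rho(\cdot)$ for the spectral norm, $\|\cdot\|$ for the Euclidean or Frobenius norm, $I$ for the identity and $e_j$ for the coordinate vectors. We take $N\geq2$. Derivatives of Lipschitz functions, and their suprema, are understood almost everywhere. All theorems are proved in the Supplementary material below.

## 2. Nonparametric estimation in a moving frame

### 2.1. Identifying signs and phases

A continuous real unit eigenvector is determined by its projection $P_j$ up to one sign. In the complex case, $e^{\mathrm i\varphi(x)}\Pi_j(x)$ gives the same $A$ for every real function $\varphi$, so a normalization is needed. We impose $\Pi_j^*\Pi_j'=0$, which is automatic for real vectors.

To see that this is possible, let the $P_j$ be Lipschitz, put $P_0=I-\sum_{j=1}^rP_j$, and define
$$H=\sum_{j=1}^r jP_j,\qquad K=\sum_{j=0}^rP_j'P_j.$$
Differentiating $\sum_{j=0}^r P_j^2=I$ and $P_j^2=P_j$ gives $K^*=-K$, $P_j'=KP_j-P_jK$ and $P_jP_j'P_j=0$. Hence the solution of
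$$V'=KV,\qquad V(a)=I \tag{3}$$
is unitary and satisfies $V^*P_jV=P_j(a)$. The eigenvectors $\Pi_j(x)=V(x)\Pi_j(a)$ obey
$$\Pi_j'=P_j'\Pi_j,\qquad \Pi_j^*\Pi_j'=0. \tag{4}$$
Conversely, the second equation implies the first, on differentiating $\Pi_j=P_j\Pi_j$. It therefore determines $\Pi_j$ up to a constant phase. We assume (4) from now on, and use the loss
$$\mathcal L(\hat\Pi,\Pi)=\min_\sigma\max_{j\leq r}\min_{|z|=1}\sup_{0\leq x\leq1}\|\hat\Pi_j(x)-z\Pi_{\sigma(j)}(x)\|,$$
where $\sigma$ ranges over permutations, and $z=\pm1$ in the time-varying covariance setting. Neither $\sigma$ nor $z$ may depend on $x$.

We shall estimate $H$. It has the eigenvectors $\Pi_j$, but its eigengaps equal one.

### 2.2. Local averages

We observe real zero-mean vectors $Y_1,\ldots,Y_T$ in one of two settings.

*Setting S.* The series is stationary, with $E(Y_{t+k}Y_t^{\mathrm T})=\int_0^1e^{2\pi\mathrm ikx}A(x)\,dx$. Let $\mu$ be Lebesgue measure, let $b=0$, and let
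$$\tilde A(x)=T^{-1}\sum_{t,t'=1}^TY_tY_{t'}^{\mathrm T}e^{-2\pi\mathrm i(t-t')x}.$$

*Setting L.* The function $A$ is real, and $\rho\{E(Y_tY_t^{\mathrm T})-A(t/T)\}\leq b$ for all $t$. Let $\mu$ put mass $1/T$ at each $t/T$, and let $\tilde A(t/T)=Y_tY_t^{\mathrm T}$.

The procedure uses a polynomial degree $\ell$, a bound $c$ on the number of coalescing points, two levels $k_0$ and $k_1$, and a number $M\geq2q$, where $q=2c+\ell+1$. At level $k$, put $\delta_k=2^{-k}$ and $h_k=\delta_k/M$, and divide $[0,1]$ into *windows* of length $\delta_k$. The window starting at $x_0$ has the $q$ *nodes* $x_0+i\delta_k/q$ $(i=0,\ldots,q-1)$. A node $a$ has the *cell* $J_a=(a,a+h_k]$ and the average
$$\langle F\rangle_a=\mu(J_a)^{-1}\int_{J_a}F\,d\mu.$$

The leading eigenvectors of $V^*AV$ are constant. They are therefore unchanged by averaging, however rough the eigencurves are. This suggests diagonalizing $\langle U^*\tilde AU\rangle_a$, where $U$ is an estimate of $V$ from a coarser level.

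### 2.3. Estimating the eigenvectors

Let $B$ be Hermitian, with orthonormal eigenvectors $v_1,\ldots,v_r$ for its $r$ largest eigenvalues. Its *gap* is the smallest spacing among its $\min(r+1,N)$ largest eigenvalues. Its *labellings* are the $r!$ matrices $\sum_jj\,v_{\sigma(j)}v_{\sigma(j)}^*$. Let $\mathcal H(B;G)$ be the labelling nearest to $G$ in spectral norm. All ties are broken by a fixed measurable rule.

Call a Hermitian matrix $G$ *admissible* if its ordered eigenvalues are within $1/4$ of $r,r-1,\ldots,1,0,\ldots,0$. In that case let $\mathcal P_j(G)$ be its spectral projection for the eigenvalues within $1/4$ of $j$.

*Step 1.* In each window of level $k_0$, select the node at which $\langle\tilde A\rangle_a$ has the largest gap. On the first window, let $H^\circ$ be any labelling of the selected matrix. On each later window, let $H^\circ$ be the labelling of the selected matrix nearest to the preceding value of $H^\circ$.

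*Step 2.* Set $\hat K_{k_0-1}=0$. For $k=k_0,\ldots,k_1$, do the following.

(a) At each node $a$, solve $U'=\hat K_{k-1}U$ with $U(a)=I$ on $J_a$, and set
$$B_a=\langle U^*\tilde AU\rangle_a,\qquad G_a=\mathcal H\{B_a;H^\circ(a)\}.$$

(b) In each window $\mathcal I$, consider the matrix polynomials $G$ of degree at most $\ell$ that interpolate the $G_a$ at $\ell+1$ of its nodes. Let $\hat H_{\mathcal I}$ be one that minimizes the $(c+1)$th largest of the $q$ residuals $\rho\{G(a)-G_a\}$.

(c) If $\hat H_{\mathcal I}$ is admissible throughout $\mathcal I$, set $\hat K_k=\sum_{j=0}^r\{\mathcal P_j(\hat H_{\mathcal I})\}'\mathcal P_j(\hat H_{\mathcal I})$ on $\mathcal I$. Otherwise set $\hat K_k=0$ there.

*Step 3.* Let $\mathcal I^+$ be the union of $\mathcal I$ and its neighbouring windows. At level $k_1$, take a $C^\infty$ partition of unity with $\varphi_{\mathcal I}\geq0$ supported in $\mathcal I^+$ and $\delta_{k_1}|\varphi_{\mathcal I}'|$ bounded by an absolute constant. Put $\hat H=\sum_{\mathcal I}\varphi_{\mathcal I}\hat H_{\mathcal I}$ and $\hat P_j=\mathcal P_j(\hat H)$. Solve $\hat\Pi_j'=\hat P_j'\hat\Pi_j$, starting from a unit vector in the range of $\hat P_j(0)$, chosen real in Setting L.

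If $k_1<k_0$, or $\hat H$ is somewhere inadmissible, we set $\hat\Pi_j=e_j$. By § 2.1, the estimates are always infinitely differentiable and exactly orthonormal.

## 3. Estimation theory

### 3.1. A common bound for spectral densities and time-varying covariances

Fix constants $1\leq d\leq s$, $L>0$, $\kappa>0$, $\beta\geq1$ and integers $r,c\geq1$. We call these the *class constants*. Put $\ell=\lceil s\rceil-1$. The estimator is invariant to the scale of the data, so we normalize the eigenvalues to be at most one.

**Condition 1.** For $1\leq j\leq r$ and all $x,y$,
$$\rho\{P_j(x)-P_j(y)\}\leq L|x-y|,\qquad \rho\{P_j^{(\ell)}(x)-P_j^{(\ell)}(y)\}\leq L|x-y|^{s-\ell}.$$

**Condition 2.** The functions $\lambda_j$ and $R$ are measurable, and the following hold.

(i) For all $j$ and $x$, $\kappa+\rho\{R(x)\}\leq\lambda_j(x)\leq1$.

(ii) There is a nonempty set $\mathcal Z\subset[0,1]$ of at most $c$ points such that, for $i\neq j$,
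$$|\lambda_i(x)-\lambda_j(x)|\geq\kappa\operatorname{dist}(x,\mathcal Z)^d,$$
and $\lambda_i-\lambda_j$ has constant sign on every interval disjoint from $\mathcal Z$.

**Condition 3.** The observations are jointly Gaussian. For a number $m\geq1$, there is a real positive semidefinite matrix $Q$ with $\rho(Q)\leq\beta$ and $\operatorname{tr}(Q)\leq\beta m$ such that
$$\operatorname{var}\Big(\sum_tu_t^{\mathrm T}Y_t\Big)\leq\sum_tu_t^{\mathrm T}Qu_t\qquad(u_1,\ldots,u_T\in\mathbb R^N).$$

After normalization, Conditions 1 and 2 of Motta et al. (2023) imply our first two conditions with $s=2$, $d=1$ and suitable constants. If $N$ grows, we require these constants to be uniform in $N$. Our Condition 2 also allows near-coalescence and, for $d>1$, tangencies. The number $m$ is an effective dimension.

**Theorem 1.** *In Setting S or L, assume Conditions 1–3, and let*
$$\delta_*=\max\big\{(m/T)^{1/(2s+1)},\ T^{-1/(2s+2d+1)},\ b^{1/(s+d)}\big\}.$$
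*Let $k_0$ be the least positive integer with $2^{k_0}\geq16r^2L$, and $k_1$ the greatest integer with $2^{-k_1}\geq M^2\delta_*$. There is an $M_0$, depending only on the class constants, such that for $M\geq M_0$*
$$E\mathcal L(\hat\Pi,\Pi)\leq C\big\{(m/T)^{s/(2s+1)}+T^{-s/(2s+2d+1)}+b^{s/(s+d)}\big\}.$$
*The constant $C$ depends only on $M$ and the class constants.*

### 3.2. Spectral density matrices

In Setting S, Condition 3 holds for a Gaussian series whenever $A(x)\preceq Q$ for all $x$, with $Q$ as stated there. In particular, it always holds with $m=N$. Let $\mathcal S(m)$ be the class of series in Setting S that satisfy Conditions 1–3. Below, the infimum is over all estimators, and $\asymp$ means equality up to factors depending only on the class constants.

**Theorem 2.** *Let $r\geq2$, $c\geq2$ and $\kappa\leq1/(16r)$. For all $T\geq1$ and all integers $r\leq m\leq N$,*
$$\inf_{\check\Pi}\sup_{\mathcal S(m)}E\mathcal L(\check\Pi,\Pi)\asymp\min\big\{1,\ (m/T)^{s/(2s+1)}+T^{-s/(2s+2d+1)}\big\}.$$

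Taking $s=2$, $d=1$ and $m=N$ replaces (2) by $(N/T)^{2/5}+T^{-2/7}$, with no assumption on lag-window bias. If only the first derivatives of the eigenvectors are bounded uniformly in $N$, the choice $s=d=1$ gives $(N/T)^{1/3}+T^{-1/5}$.

The dimension term dominates when $m\geq T^{2d/(2s+2d+1)}$. For integer $d$, the lower bound uses a single set of analytic eigencurves. The rate therefore cannot be improved by assuming that the eigencurves are smooth, or even known.

### 3.3. Factor models with time-varying loadings

Consider the model in Theorem 2 of Motta et al. (2023),
$$Y_t=\sum_{j=1}^r\lambda_j(t/T)^{1/2}\,\Pi_j(t/T)\,\varepsilon_{tj}+Z_t.$$
Here $(\varepsilon_t)$ and $(Z_t)$ are independent zero-mean stationary Gaussian processes, and $\operatorname{var}(\varepsilon_t)=I$. For $0\leq\eta\leq1$, let $\mathcal F(\eta)$ be the class of such models in which $A=\sum_j\lambda_jP_j$ satisfies Conditions 1 and 2, and the spectral densities of $(\varepsilon_t)$ and $(Z_t)$ have spectral norm at most $\beta$ and $\eta$, respectively.

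**Theorem 3.** *Let $r\geq2$, $c\geq2$ and $\kappa\leq1/(16r)$. For all $T\geq1$, $N\geq r$ and $0\leq\eta\leq1$,*
$$\inf_{\check\Pi}\sup_{\mathcal F(\eta)}E\mathcal L(\check\Pi,\Pi)\asymp\min\big\{1,\ (\eta N/T)^{s/(2s+1)}+T^{-s/(2s+2d+1)}+\eta^{s/(s+d)}\big\}.$$
*The upper bound does not need the restrictions on $r$, $c$ and $\kappa$. In its last term, $\eta$ may be replaced by any known bound on $\rho\{\operatorname{var}(Z_t)\}$.*

Strong factors correspond to $\eta\asymp\rho\{\operatorname{var}(Z_t)\}\asymp1/N$. For $s=2$, $d=1$ and $N>\log T$, Theorem 2 and Proposition 1 of Motta et al. (2023) then give
$$(T^{-1}\log T)^{1/6}+(N/T)^{1/2}+N^{-1/2}.$$
The minimax rate is $T^{-2/7}+N^{-2/3}$, with no restriction on $N/T$. The lower bound for the last term uses the near-coalescence permitted by Condition 2.

## 4. Discussion

Our results concern rates, and we have not studied the estimator numerically. Its tuning uses the class constants and bounds on $m$ and $b$; we do not prove adaptation to these. Unlike Motta et al. (2023), we do not track the dependence on the derivative and separation constants. Orders of contact $d>s$ are not covered.

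## Supplementary material

### S1. Conventions

Constants $C,C_1,C_2$ depend only on the class constants, and in particular not on $M$. Constants $C_M$ may also depend on $M$. The symbol $O(y)$ denotes a matrix of spectral norm at most $Cy$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

If $k_1<k_0$, then $\delta_*>2^{-k_0}/M^2$ and Theorem 1 follows from $\mathcal L\leq2$. We therefore assume $k_1\geq k_0$. At a given level we write $\delta=\delta_k$, $h=h_k$ and $n=Th$. Then $n\geq MT\delta_*\geq1$, so $\mu(J_a)\geq h/2$.

Call a node *regular* if $\operatorname{dist}(J_a,\mathcal Z)\geq\delta/(4q)$, and put $\Delta_a=\kappa\operatorname{dist}(J_a,\mathcal Z)^d$. Distinct cells are at least $\delta/(2q)$ apart, so each level has at most $c$ irregular nodes. On either side of a point of $\mathcal Z$, the $i$th regular cell is at distance at least $i\delta/(4q)$. Hence, over the regular nodes of a level,
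$$\Delta_a\geq\kappa\{\delta/(4q)\}^d,\qquad \sum_a\Delta_a^{-2}\leq C\delta^{-2d}. \tag{S1}$$

For Hermitian $B$ with leading eigenvectors $v_j$, define
$$\operatorname{err}(B,a)=\min_\sigma\max_{j\leq r}\rho\{v_{\sigma(j)}v_{\sigma(j)}^*-P_j(a)\}.$$
If $B_0$ is Hermitian, with gap at least $\Delta>0$ and leading eigenvectors $\Pi_1(a),\ldots,\Pi_r(a)$ in some order, then
$$\operatorname{err}(B,a)\leq2\rho(B-B_0)/\Delta. \tag{S2}$$
This is a form of the Davis–Kahan inequality. Indeed, if $\nu_j$ is the $j$th largest eigenvalue of $B_0$, Weyl's inequality gives $\|(B_0-\nu_jI)v_j\|\leq2\rho(B-B_0)$. The left side is at least $\Delta$ times the sine of the angle between the two $j$th eigenvectors.

### S2. Stochastic errors

**Lemma 1.** *Let $\mathcal Y=[Y_1|\cdots|Y_T]$, let $\Omega$ be a deterministic complex $T\times T$ matrix, and put $\Theta=\mathcal Y\Omega\mathcal Y^{\mathrm T}-E(\mathcal Y\Omega\mathcal Y^{\mathrm T})$. For $p\geq2$,*
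$$\|\rho(\Theta)\|_p\leq C\{(m+p)^{1/2}\|\Omega\|+(m+p)\rho(\Omega)\}.$$
*For deterministic unit vectors $u,v$, the same bound holds for $\|u^*\Theta v\|_p$ with $p$ in place of $m+p$.*

*Proof.* By treating real and imaginary parts separately, we may take $\Omega$ real. Let $\mathcal Y_1$ be an independent copy of $\mathcal Y$. The matrices $(\mathcal Y\pm\mathcal Y_1)/\surd2$ are again independent copies. Jensen's inequality therefore gives
$$\|\rho(\Theta)\|_p\leq\|\rho(\mathcal Y\Omega\mathcal Y^{\mathrm T}-\mathcal Y_1\Omega\mathcal Y_1^{\mathrm T})\|_p\leq2\|\rho(\mathcal Y\Omega\mathcal Y_1^{\mathrm T})\|_p.$$
Let $G,G_1$ be independent standard Gaussian $N\times T$ matrices. By Condition 3, $Q^{1/2}G$ has the law of $\mathcal Y$ plus an independent centred Gaussian matrix. By Jensen's inequality again, the last bound is at most $2\|\rho(Q^{1/2}GF)\|_p$, where $F=\Omega G_1^{\mathrm T}Q^{1/2}$.

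For fixed $F_1,F_2$, we have
$$E\rho(F_1GF_2)\leq\|F_1\|\rho(F_2)+\rho(F_1)\|F_2\|,\qquad E\|F_1GF_2\|\leq\|F_1\|\|F_2\|.$$
By Gaussian concentration, the $L^p$ norm of either variable exceeds its mean by at most $Cp^{1/2}\rho(F_1)\rho(F_2)$; see Halko et al. (2011, Propositions 10.1 and 10.3). Conditioning on $G_1$ gives
$$\|\rho(\Theta)\|_p\leq C\big\{(m+p)^{1/2}\|\rho(F)\|_p+\big\|\,\|F\|\,\big\|_p\big\}.$$
The same facts give $\|\rho(F)\|_p\leq C\{\|\Omega\|+(m+p)^{1/2}\rho(\Omega)\}$ and $\|\,\|F\|\,\|_p\leq C(m+p)^{1/2}\|\Omega\|$. This proves the first claim.

For the second, project the data on the span of the real and imaginary parts of $u$ and $v$. The projected data satisfy Condition 3 with $m=4$. $\square$

For $x\in J_a$, put $\Xi_a(x)=\mu(J_a)^{-1}\int_{(a,x]}(\tilde A-A)\,d\mu$. Define
$$\xi_a=\rho\{\Xi_a(a+h)\}+\frac1h\int_{J_a}\rho\{\Xi_a(x)\}\,dx,\qquad \zeta_a=\max_{i,j\leq r}\big|\langle\Pi_i^*(\tilde A-A)\Pi_j\rangle_a\big|.$$
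Thus $\xi_a$ measures the noise in all directions, and $\zeta_a$ the noise within the leading eigenspace. For Lipschitz $F_1,F_2$, integration by parts gives
$$\langle F_1^*(\tilde A-A)F_2\rangle_a=(F_1^*\Xi_aF_2)(a+h)-\int_{J_a}\{(F_1')^*\Xi_aF_2+F_1^*\Xi_aF_2'\}\,dx. \tag{S3}$$
With $|F|_a=\sup_{J_a}\rho(F)+h\sup_{J_a}\rho(F')$, it follows that
$$\rho\{\langle F_1^*(\tilde A-A)F_2\rangle_a\}\leq\xi_a|F_1|_a|F_2|_a. \tag{S4}$$
This holds for every realization, so $F_1$ and $F_2$ may depend on the data. Finally, with maxima taken over the nodes of level $k$, put
$$w_k=\delta_k^{-s}\Big(\max_a\xi_a+\max_{a\ \mathrm{regular}}\zeta_a/\Delta_a\Big).$$

**Lemma 2.** *For $k_0\leq k\leq k_1$ and $p\geq2$, we have $\|w_k\|_p\leq C_2Mp\,\delta_*/\delta_k$. At level $k_0$, we also have $E\max_a\xi_a\leq C_M\delta_*^s$.*

*Proof.* The matrix $\Xi_a(x)-E\Xi_a(x)$ has the form of $\Theta$ in Lemma 1. In Setting L, $\Omega$ is diagonal with entries $1\{a<t/T\leq x\}/\{T\mu(J_a)\}$. In Setting S,
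$$\Omega_{tt'}=n^{-1}\int_a^xe^{-2\pi\mathrm i(t-t')y}\,dy.$$
In both cases $0\preceq\Omega\preceq2I/n$ and $\operatorname{tr}(\Omega)\leq1$, so $\|\Omega\|^2\leq2/n$.

In Setting L, $\rho\{E\Xi_a(x)\}\leq b$. In Setting S, $E\tilde A$ is the convolution of the periodic extension of $A$ with the Fejér kernel, which is at most $\min\{T,1/(4Ty^2)\}$ for $|y|\leq1/2$. Since $\rho(A)\leq1$,
$$\rho\Big[\int_a^x\{A(z-y)-A(z)\}\,dz\Big]\leq2\min(h,|y|)\leq2(h|y|)^{1/2}.$$
Integrating against the kernel gives $\rho\{E\Xi_a(x)\}\leq Cn^{-1/2}$.

Write $\upsilon(y)=(y/n)^{1/2}+y/n+b$. Lemma 1, Minkowski's inequality, and (S3) with $F_1=\Pi_i$ and $F_2=\Pi_j$ now give
$$\|\xi_a\|_p\leq C\upsilon(m+p),\qquad \|\zeta_a\|_p\leq C\upsilon(p).$$
The last claim of the lemma follows, because $k_0$ is a constant, $m/T\leq\delta_*^{2s}$ and $b\leq\delta_*^s$.

Put $\tau=\delta_*/\delta\leq1$. The definition of $\delta_*$ gives
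$$m/n\leq M\tau^2\delta^{2s},\qquad 1/n\leq M\tau^2\delta^{2s+2d},\qquad b\leq\tau\delta^{s+d}.$$
There are $q/\delta$ nodes. With $p'=p+\log(q/\delta)\leq Cp\delta^{-2d}$, we obtain
$$\|\max_a\xi_a\|_p\leq(q/\delta)^{1/p'}C\upsilon(m+p')\leq CMp\tau\delta^s.$$
For the regular nodes, (S1) and $p\geq2$ give
$$\|\max_a\zeta_a/\Delta_a\|_p\leq C\upsilon(p)\Big(\sum_a\Delta_a^{-p}\Big)^{1/p}\leq C\upsilon(p)\delta^{-d}\leq CMp\tau\delta^s.\qquad\square$$

### S3. The error in one cell

For a node $a$, let $V$ solve (3), and put $\pi_j=\Pi_j(a)$ and $D=V^*AV$. Then
$$D(x)=\sum_j\lambda_j(x)\pi_j\pi_j^*+(V^*RV)(x),\qquad \bar D_a=\langle D\rangle_a=\sum_j\bar\lambda_j\pi_j\pi_j^*+\bar R.$$
Both remainder terms annihilate the $\pi_j$, and $\bar\lambda_j\geq\kappa+\rho(\bar R)$. So the $\pi_j$ are leading eigenvectors of $\bar D_a$. At a regular node, $\lambda_i-\lambda_j$ has constant sign on $J_a$, and hence $\bar D_a$ has gap at least $\Delta_a$.

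The next lemma is the central estimate. The error in the frame and the high-dimensional noise are divided by the small gap only after being squared.

**Lemma 3.** *Let $a$ be a regular node of level $k$. Put $\omega_a=h\sup_{J_a}\rho(\hat K_{k-1}-K)$ and $\epsilon=\omega_a+\xi_a$. Then*
$$\operatorname{err}(B_a,a)\leq C\{\epsilon+(\zeta_a+\epsilon^2)/\Delta_a\}.$$

*Proof.* Since $\operatorname{err}\leq1$, we may assume that $\epsilon$ is below a small constant. We omit the subscript $a$ and write $P_0=P_0(a)$.

As $\hat K_{k-1}$ is skew-Hermitian, $U$ and $W=V^*U$ are unitary. From $W'=V^*(\hat K_{k-1}-K)U$ we get $\rho(W-I)\leq\omega$ and $|U-V|_a\leq C\omega$. Also $|U|_a+|V|_a\leq C$. By (S4),
$$B=\langle W^*DW\rangle+\Psi+O(\omega\xi),\qquad \Psi=\langle V^*(\tilde A-A)V\rangle,$$
where $\rho(\Psi)\leq C\xi$ and $|\pi_i^*\Psi\pi_j|\leq\zeta$.

Let $X=(W-W^*)/2$, so that $\rho(X)\leq\omega$. Unitarity gives $W=I+X-(W-I)^*(W-I)/2$. Therefore
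$$B=\bar D+F+O(\epsilon^2),\qquad F=\langle DX-XD\rangle+\Psi,$$
where $F$ is Hermitian and $\rho(F)\leq C\epsilon$.

Define a skew-Hermitian matrix $S$ by $P_0SP_0=0$, $\pi_j^*S\pi_j=0$ and
$$\pi_i^*S\pi_j=\frac{\langle(\lambda_i-\lambda_j)\,\pi_i^*X\pi_j\rangle}{\langle\lambda_i-\lambda_j\rangle}\quad(i\neq j),\qquad P_0S\pi_j=(\bar R-\bar\lambda_jI)^{-1}P_0F\pi_j.$$
Because $\lambda_i-\lambda_j$ has constant sign, the first expression is a weighted average of $\pi_i^*X\pi_j$ with positive weights. Its modulus is thus at most $\omega$, however small the gap is. The second has norm at most $\rho(F)/\kappa$. Hence $\rho(S)\leq C\epsilon$.

Comparing blocks, and using $\pi_i^*(DX-XD)\pi_j=(\lambda_i-\lambda_j)\pi_i^*X\pi_j$, we find
$$F=\bar DS-S\bar D+P_0FP_0+O(\zeta).$$
It follows that
$$e^SBe^{-S}=\bar D+F+S\bar D-\bar DS+O(\epsilon^2)=\bar D+P_0FP_0+O(\zeta+\epsilon^2).$$
For small $\epsilon$ we have $\rho(F)\leq\kappa/2$. Then $\bar D+P_0FP_0$ has leading eigenvectors $\pi_j$ and gap at least $\Delta_a/2$. Apply (S2) to $e^SBe^{-S}$, and use $\rho(e^S-I)\leq C\epsilon$. $\square$

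### S4. Matching and interpolation

We first show that
$$\rho\{G-H(a)\}\leq1/4\quad\text{implies}\quad\rho\{\mathcal H(B;G)-H(a)\}\leq4r^3\operatorname{err}(B,a). \tag{S5}$$
Some labelling of $B$ is within $y=r^2\operatorname{err}(B,a)$ of $H(a)$, and the chosen labelling is within $2y+1/2$ of that one. Distinct labellings are at distance at least one, so the two coincide if $y<1/4$. Otherwise the error is at most $r\leq4ry$.

**Lemma 4.** *There is a $c_0>0$, depending only on the class constants, with the following property. Let $\mathcal E$ be the event that $\xi_a\leq c_0$ at every node of level $k_0$. If $M\geq C$, then on $\mathcal E$ the true eigenvectors can be numbered so that $\sup_x\rho\{H^\circ(x)-H(x)\}\leq1/4$.*

*Proof.* On a cell, $\rho(V-I)\leq Ch$. So on $\mathcal E$ we have $\rho(\langle\tilde A\rangle_a-\bar D_a)\leq\theta$ at every node of level $k_0$, where $\theta=c_0+C/M$. Put $\Delta^\circ=\kappa\{\delta_{k_0}/(4q)\}^d$, and choose $c_0$ and $M$ so that $\theta\leq\Delta^\circ/(128r^3)$.

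Each window contains a regular node. By Weyl's inequality, the gap of $\bar D_a$ at the selected node is therefore at least $\Delta^\circ-4\theta\geq\Delta^\circ/2$. By (S2), $\operatorname{err}(\langle\tilde A\rangle_a,a)\leq1/(32r^3)$ there.

Number the true eigenvectors so that $\rho\{H^\circ(a)-H(a)\}\leq1/8$ at the first selected node. By the choice of $k_0$, $H$ varies by at most $1/8$ over two adjacent windows. The first value of $H^\circ$ is thus within $1/4$ of $H$ on the first two windows. Then (S5) gives error at most $1/8$ at the second selected node, and induction completes the proof. $\square$

We use this numbering from now on. It depends on the data, but $K$, $\xi_a$, $\zeta_a$ and the loss do not depend on the numbering.

For a window of length $\delta$, put $|F|_{\mathcal I}=\sup_{\mathcal I^+}\rho(F)+\delta\sup_{\mathcal I^+}\rho(F')$.

**Lemma 5.** *If $\rho\{G_a-H(a)\}\leq y$ at every regular node of $\mathcal I$, then $|\hat H_{\mathcal I}-H|_{\mathcal I}\leq C(y+\delta^s)$.*

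*Proof.* Let $H_{\mathcal I}$ be the Taylor polynomial of $H$ of degree $\ell$ at the left endpoint. Condition 1 gives $|H_{\mathcal I}-H|_{\mathcal I}\leq C\delta^s$. By Lagrange's formula, every polynomial $G$ of degree at most $\ell$ satisfies
$$|G|_{\mathcal I}\leq C\max_a\rho\{G(a)\}, \tag{S6}$$
where the maximum is over any $\ell+1$ nodes of $\mathcal I$.

Consequently, an interpolant through $\ell+1$ regular nodes is within $C(y+\delta^s)$ of $H_{\mathcal I}$. Its residuals are then at most $C(y+\delta^s)$ at all regular nodes, that is, at all but at most $c$ nodes. By minimality, $\hat H_{\mathcal I}$ obeys the same residual bound at $q-c$ or more nodes. At least $q-2c=\ell+1$ of these are regular. Apply (S6) to $\hat H_{\mathcal I}-H_{\mathcal I}$ at those nodes. $\square$

**Lemma 6.** *If $G$ is a smooth admissible function, then pointwise*
$$\rho\{\mathcal P_j(G)-P_j\}\leq C\rho(G-H),\qquad \rho[\{\mathcal P_j(G)\}'-P_j']\leq C\{\rho(G-H)+\rho(G'-H')\}.$$
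*Moreover, $\sup_{\mathcal I}\rho(\hat K_k-K)\leq C\delta_k^{-1}|\hat H_{\mathcal I}-H|_{\mathcal I}$ for every window of level $k$.*

*Proof.* On the circle $|z-j|=1/2$, the resolvents $R_G=(zI-G)^{-1}$ and $R_H=(zI-H)^{-1}$ have norm at most 4. We have
$$\mathcal P_j(G)=\frac1{2\pi\mathrm i}\oint R_G\,dz,\qquad \{\mathcal P_j(G)\}'=\frac1{2\pi\mathrm i}\oint R_GG'R_G\,dz,$$
and likewise for $H$. The first two bounds follow from $R_G-R_H=R_G(G-H)R_H$ and $\rho(H')\leq C$.

If $\hat H_{\mathcal I}$ is admissible on $\mathcal I$, write $F_j=\mathcal P_j(\hat H_{\mathcal I})$. The last bound follows from
$$\hat K_k-K=\sum_j\{(F_j'-P_j')F_j+P_j'(F_j-P_j)\}.$$
Otherwise Weyl's inequality gives $|\hat H_{\mathcal I}-H|_{\mathcal I}>1/4$, while $\rho(\hat K_k-K)=\rho(K)\leq C$. $\square$

### S5. Proof of Theorem 1

*The recursion.* Let $g_k=\delta_k^{-s}\max_{\mathcal I}|\hat H_{\mathcal I}-H|_{\mathcal I}$, the maximum being over level $k$, and put $g_{k_0-1}=1$. At every node of level $k$,
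$$\omega_a\leq Cg_{k-1}\delta_k^s/M.$$
For $k>k_0$ this follows from Lemma 6. For $k=k_0$ it holds because $\rho(K)\leq C$ and $\delta_{k_0}$ is a constant.

Work on $\mathcal E$, and put $y_k=w_k+g_{k-1}/M$. At regular nodes, Lemmas 3 and 4, (S1) and (S5) give
$$\rho\{G_a-H(a)\}\leq C\delta_k^s(y_k+\delta_k^{s-d}y_k^2).$$
Since $d\leq s$, Lemma 5 yields
$$g_k\leq C_1\{1+w_k^2+(g_{k-1}/M)^2\}.$$

Choose $M_0\geq\max(2q,3C_1,8C_2)$ large enough for Lemma 4, and put $f_k=\max(1,g_k/M)$. Then $f_{k_0-1}=1$ and $f_k\leq\max(w_k,f_{k-1})^2$. Iterating, with $p_i=2^{i+2}$,
$$f_{k_1}^2\leq1+\sum_{i=0}^{k_1-k_0}w_{k_1-i}^{\,p_i}\qquad\text{on }\mathcal E.$$
Because $\delta_{k_1-i}\geq2^iM^2\delta_*$, Lemma 2 gives $\|w_{k_1-i}\|_{p_i}\leq4C_2/M\leq1/2$. Therefore
$$E(f_{k_1}^2\,1_{\mathcal E})\leq1+\sum_{i\geq0}2^{-p_i}\leq2. \tag{S7}$$

*From projections to vectors.* Write $g=g_{k_1}$ and $\delta=\delta_{k_1}$. From $\hat H-H=\sum_{\mathcal I}\varphi_{\mathcal I}(\hat H_{\mathcal I}-H)$ we get
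$$\rho(\hat H-H)\leq g\delta^s,\qquad \rho(\hat H'-H')\leq Cg\delta^{s-1}\leq Cg.$$
Suppose that $g\delta^s\leq1/4$. Then $\hat H$ is admissible, and Lemma 6 gives $\rho(\hat P_j-P_j)\leq Cg\delta^s$ and $\rho(\hat P_j')\leq C(1+g)$.

Put $z_j=\Pi_j^*\hat\Pi_j$. Both $\|\hat\Pi_j-z_j\Pi_j\|$ and $1-|z_j|$ are at most $\rho(\hat P_j-P_j)$. By (4), $P_j\Pi_j'=0$, and likewise $\hat P_j\hat\Pi_j'=0$. Hence
$$z_j'=(\Pi_j')^*(\hat P_j-P_j)\hat\Pi_j+\Pi_j^*(P_j-\hat P_j)\hat\Pi_j',$$
so $|z_j'|\leq C(1+g)g\delta^s$. Taking $z$ in the loss to be a number of modulus one nearest to $z_j(0)$, we obtain
$$\mathcal L(\hat\Pi,\Pi)\leq C(1+g)g\delta^s\leq C_Mf_{k_1}^2\delta_*^s,$$
where we used $\delta<2M^2\delta_*$. If $g\delta^s>1/4$, the same bound follows from $\mathcal L\leq2$.

Finally, Lemma 2 and Markov's inequality give $\operatorname{pr}(\mathcal E^{\mathrm c})\leq C_M\delta_*^s$. With (S7), this shows that $E\mathcal L(\hat\Pi,\Pi)\leq C_M\delta_*^s$. $\square$

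### S6. Proofs of Theorems 2 and 3

*Upper bounds.* For Theorem 2, apply Theorem 1 with $b=0$. For Theorem 3, the identity $\Pi_j(x)=\Pi_j(0)+\int_0^x\Pi_j'$ and the Cauchy–Schwarz inequality give
$$A(x)\preceq Q_0=2\sum_{j=1}^r\Big\{P_j(0)+\int_0^1\Pi_j'(\Pi_j')^{\mathrm T}dy\Big\},\qquad \operatorname{tr}(Q_0)\leq2r(1+L^2).$$
By the bounds on the two spectral densities,
$$\operatorname{var}\Big(\sum_tu_t^{\mathrm T}Y_t\Big)\leq\sum_tu_t^{\mathrm T}\{\beta A(t/T)+\eta I\}u_t.$$
So Condition 3 holds with $Q=\beta Q_0+\eta I$, $m=1+\eta N$ and a larger constant $\beta$. Setting L holds with any $b\geq\rho\{\operatorname{var}(Z_t)\}$, in particular with $b=\eta$. Theorem 1 applies, and the term $T^{-s/(2s+1)}$ is absorbed by $T^{-s/(2s+2d+1)}$.

*Tools for the lower bounds.* The loss satisfies the triangle inequality. We use three standard facts (Tsybakov, 2009, Ch. 2).

(i) If two parameters are at distance $y$ and their laws have Kullback–Leibler divergence at most $1/2$, the minimax risk is at least $y/8$.

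(ii) The same conclusion holds for $J\geq4$ parameters at mutual distance at least $y$, if their laws have divergence at most $(\log J)/4$ from a common law. This is Fano's inequality.

(iii) For $n_0\geq16$, the space $\mathbb R^{n_0}$ contains at least $2^{n_0/8}$ unit vectors at mutual distance at least $2^{-1/2}$. This follows from the Varshamov–Gilbert bound.

It suffices to obtain each term of the rate, truncated at one, separately.

*A family of models.* Let $\gamma(x)=\cos^d(2\pi x)$ if $d$ is an integer, and $\gamma(x)=|\cos(2\pi x)|^d$ otherwise. With $\mathcal Z=\{1/4,3/4\}$,
$$\operatorname{dist}(x,\mathcal Z)^d\leq|\gamma(x)|\leq C\operatorname{dist}(x,\mathcal Z)^d.$$
Define $A_0=\sum_{j\leq r}\lambda_je_je_j^{\mathrm T}+R_0$, where
$$\lambda_1=\frac78+\frac\gamma{16},\qquad\lambda_2=\frac78-\frac\gamma{16},\qquad\lambda_j=\frac12+\frac j{4r}\quad(3\leq j\leq r).$$
For Theorem 2, take $R_0=\frac14\sum_{r<j\leq m}e_je_j^{\mathrm T}$. For Theorem 3, take $R_0=0$, and let $(\varepsilon_t)$ and $(Z_t)$ be white noises with $\operatorname{var}(Z_t)=\eta I$. Condition 2 holds because $\kappa\leq1/(16r)$.

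Let $\phi$ be an even $C^\infty$ function supported in $[-1/8,1/8]$, with $0\leq\phi\leq\phi(0)=1$. For $1/T\leq\delta\leq1$ and a small constant $\epsilon_0>0$, put
$$\vartheta(x)=\epsilon_0\delta^s\big[\phi\{(x-1/4)/\delta\}+\phi\{(x-3/4)/\delta\}\big].$$
Let $v\perp e_1$ be a constant real unit eigenvector of $A_0$, with eigenvalue $\nu(x)$; for Theorem 2 we take $v$ in the first $m$ coordinates. Obtain $A_v(x)$ by conjugating $A_0(x)$ with the rotation through angle $\vartheta(x)$ in the plane of $e_1$ and $v$. Its first eigenvector is $e_1\cos\vartheta+v\sin\vartheta$.

The derivatives of order $i=1,\ldots,\ell+1$ of its projections are at most $C\epsilon_0\delta^{s-i}$ in norm. Considering $|x-y|\leq\delta$ and $|x-y|>\delta$ separately shows that Condition 1 holds for small $\epsilon_0$. Each leading eigenvector is then also within $1/4$ of its coordinate vector, so the identity permutation is optimal in the loss between any two of these models.

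Since $A_v$ is real and $A_v(1-x)=A_v(x)$, it is the spectral density of a real Gaussian series. For Theorem 2, Condition 3 holds with $Q$ the projection on the first $m$ coordinates.

*Divergences.* Setting $\eta=0$ for Theorem 2, the divergence of the law under $A_v$ from that under $A_0$ satisfies
$$\mathrm{KL}_v\leq CT\int\frac{(\lambda_1-\nu)^2\vartheta^2}{\nu+\eta}\,d\mu. \tag{S8}$$
In the factor model the observations are independent, and the $t$th contributes exactly $(\lambda_1-\nu)^2\sin^2\vartheta/\{2(\lambda_1+\eta)(\nu+\eta)\}$, evaluated at $t/T$.

In the stationary model, let $\Sigma_v$ and $\Sigma_0$ be the covariance matrices of the $mT$ nondegenerate coordinates. Their eigenvalues lie in $[1/4,1]$, so $\mathrm{KL}_v\leq C\|\Sigma_v-\Sigma_0\|^2$. By Parseval's identity,
$$\|\Sigma_v-\Sigma_0\|^2\leq T\int_0^1\|A_v-A_0\|^2dx=2T\int_0^1(\lambda_1-\nu)^2\sin^2\vartheta\,dx.$$
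This proves (S8). In both settings the support of $\vartheta$ has $\mu$-measure at most $C\delta$.

*The coalescence term.* Take $v=e_2$ and $\delta=T^{-1/(2s+2d+1)}$. On the support of $\vartheta$ we have $|\lambda_1-\lambda_2|\leq C\delta^d$. Hence
$$\mathrm{KL}_v\leq C\epsilon_0^2T\delta^{2s+2d+1}\leq1/2$$
for small $\epsilon_0$. Evaluating at $x=1/4$ shows that the loss between the two models is at least $\sin(\epsilon_0\delta^s)$. Fact (i) gives the term $T^{-s/(2s+2d+1)}$.

*The dimension term.* Put $(\bar m,n_0)=(m,m-r)$ for Theorem 2, and $(\bar m,n_0)=(\eta N,N-r)$ for Theorem 3. If $\bar m\leq2r+32$, the dimension term is at most a constant times the coalescence term.

Otherwise $n_0\geq\max(16,r)$. Take $\delta=\min\{1,(\bar m/T)^{1/(2s+1)}\}$, and let $v$ range over the vectors given by (iii) in the span of $e_{r+1},\ldots,e_{r+n_0}$. In both settings, (S8) gives $\mathrm{KL}_v\leq C\epsilon_0^2n_0$. The loss between the models indexed by $v$ and $v'$ is at least
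$$\|v-v'\|\sin(\epsilon_0\delta^s)\geq2^{-1/2}\sin(\epsilon_0\delta^s).$$
For small $\epsilon_0$, fact (ii) gives the term $\min\{1,(\bar m/T)^{s/(2s+1)}\}$. This completes the proof of Theorem 2.

*The idiosyncratic term.* Let $\eta>0$ and $\delta=\eta^{1/(s+d)}$. In the definition of $A_0$, now use $\mathcal Z=\{1/2\}$ and
$$\gamma(x)=\{(x-1/2)^2+\delta^2/4\}^{d/2}.$$
Put $\gamma_0=\epsilon_02^{-d}\eta$, $F=\gamma_0(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})/16$ and $A_1=A_0+F$. The first two eigenvalues of $A_1$ are $7/8\pm(\gamma^2+\gamma_0^2)^{1/2}/16$. Since $\gamma^2\leq1/2$, both $A_0$ and $A_1$ satisfy Condition 2.

The corresponding eigenvectors of $A_1$ are $e_1,e_2$ rotated through the angle
$$\tfrac12\arctan(\gamma_0/\gamma)=\tfrac12\arctan\Big(\epsilon_0\delta^s\big[1+\{(2x-1)/\delta\}^2\big]^{-d/2}\Big).$$
For $i\leq\ell+1$, the $i$th derivative of this angle is at most $C\epsilon_0\delta^{s-i}$ in modulus. Condition 1 therefore holds as before.

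Keep the factors white. Pair $A_0$ with white idiosyncratic noise of covariance $\eta I/2+F$, and $A_1$ with white idiosyncratic noise of covariance $\eta I/2$. Both models belong to $\mathcal F(\eta)$, and they give the same law to the data. At $x=1/2$ their first eigenvectors differ by an angle of at least $\epsilon_0\delta^s/4$. Fact (i) gives the term $\eta^{s/(s+d)}$, which completes the proof of Theorem 3. $\square$
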